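# Three Pairings Suffice: Local Rates and Lower Bounds for Block Majorizing Functions in Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Pierro asked whether his majorizing-functions algorithm can be accelerated, and whether convexity can be used to separate blocks of variables instead of single variables. We determine how much blocks can gain in a model of tomography. The image has $N\times N$ pixels, the line integrals are finely sampled at all angles, the data terms have curvature between two positive constants, and the regularizer has no larger curvature. We consider steps without over-relaxation, taken on majorizing functions that keep the lower curvature bound of the data term.

Near a positive solution, any fixed partition into blocks of at most $b\le N^2/2$ pixels needs $\Omega(N\log(2b)/\sqrt b)$ iterations to halve the error. If the rows are majorized one at a time and the detector bins have width $O(1/b)$, the order $N/\sqrt b$ persists up to logarithms even when blocks and weights change adaptively. Square blocks attain both bounds up to logarithms. In contrast, we construct three quadratic majorizing functions with blocks of only two pixels whose cyclic use converges globally, with a local rate independent of $N$. Two pairings of the pixels need $\Omega(N^{3/4})$ iterations.

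**Keywords:** Majorizing Functions, Block Separability, Tomography, Lower Bounds, Spectral Sparsification.

## 1 Introduction

The EM algorithm for emission tomography [17] replaces the objective, at each iteration, by a function whose variables are separated. De Pierro derived this replacement from convexity and extended it to regularized problems [7] and to general convex likelihood terms [8]. The resulting algorithms are monotone and parallel, and they handle nonnegativity easily, but they can be slow. The last section of [8] asks for faster algorithms and for more general majorizing functions, in particular ones that separate blocks of variables. We study both questions for tomography, the application that motivated them.

Let $N\ge16$ be a power of two, $V=\{0,\dots,N-1\}^2$ and $n=N^2$. An image $x\in\mathbb R^V$ defines the function $f_x$ that equals $x_p$ on the pixel $p+[0,1)^2$ and vanishes elsewhere. Let $\mathcal Rf(\theta,\rho)$ be the integral of $f$ over the line $y_1\cos\theta+y_2\sin\theta=\rho$. Cut the set of lines $[0,\pi)\times\mathbb R$ into bins $T_i$ with sides $\pi\eta/N$ and $\eta$, where $1/\eta$ is an integer. The rows of the nonnegative projection matrix $A$ are given by

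$$\langle a_i,x\rangle=|T_i|^{-1/2}\int_{T_i}\mathcal Rf_x. \tag{1}$$

Zero rows are discarded, which leaves $O(n/\eta^2)$ rows. We always assume $\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. The problem is

$$\min_{x\ge0}\ G(x)=\sum_i g_i(\langle a_i,x\rangle)+\sum_{p\sim q}\hat g_{pq}(x_p-x_q), \tag{2}$$

where $\sim$ means sharing a side. The functions are $C^2$ on the real line, with

$$0<\mu\le g_i''\le M,\qquad 0\le\hat g_{pq}''\le M,\qquad \kappa=M/\mu. \tag{3}$$

Regularized nonnegative least squares is the basic example. We denote the solution by $x^*$ and put $\varepsilon_k=G(x^k)-G(x^*)$.

Given a partition of $V$ into blocks, let $d_B$ agree with $d$ on the block $B$ and vanish elsewhere. The block form of De Pierro's inequality is

$$g_i(\langle a_i,x^k+d\rangle)\le\sum_B\lambda_{iB}\,g_i\Big(\langle a_i,x^k\rangle+\frac{\langle a_i,d_B\rangle}{\lambda_{iB}}\Big). \tag{4}$$

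The sum runs over the blocks that meet the support of $a_i$, and the weights are positive with sum one. Single pixels and $\lambda_{iB}=\langle a_i,x_B^k\rangle/\langle a_i,x^k\rangle$ give the majorizing function of [8].

Our lower bounds cover a larger family. At iteration $k$, a *block method* chooses a partition and a $C^2$ function $\Phi_k$ that is a sum of functions of the individual blocks. We require $\Phi_k(x^k)=G(x^k)$ and, on the orthant,

$$\Phi_k\ge G,\qquad\nabla^2\Phi_k\succeq\mu A^TA. \tag{5}$$

The method then moves to any $x^{k+1}\ge0$ such that

$$\langle\nabla\Phi_k(x^{k+1}),x^{k+1}-x^k\rangle\le0. \tag{6}$$

All these choices may use complete knowledge of the problem. The Hessian condition in (5) is automatic for a quadratic majorizing function at a positive point. Condition (6) excludes over-relaxation. It holds for exact minimization and for the interior point safeguard of [8].

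A block method is *row-wise* if $\Phi_k$ is a convex function plus $\sum_i\Phi_{k,i}$, where each $\Phi_{k,i}$ separates over the blocks and $\nabla^2\Phi_{k,i}\succeq\mu a_ia_i^T$. By the Cauchy–Schwarz inequality, (4) has this property for all weights. A *pairing* is a partition into blocks of at most two pixels.

For fixed $\kappa$ and $x^*>0$, we obtain the following worst-case numbers of iterations to halve the error near $x^*$. The error is measured by $\|\mathcal Rf_{x-x^*}\|_2$.

| Method | Partitions | Iterations |
|---|---|---|
| any block method | one fixed, blocks of size $\le b\le n/2$ | $\Omega(N\log(2b)/\sqrt b)$ |
| row-wise, $\eta\le\eta_0/b$ | changing freely, blocks of size $\le b$ | $\Omega(N/\min\{b,\sqrt b\log^4N\})$ |
| any block method | two fixed pairings | $\Omega(N^{3/4})$ |
| algorithm (17) | three fixed pairings | $O(1)$ |

Thus blocks of bounded size improve De Pierro's construction by at most a constant factor. Pairs nevertheless remove the whole factor $N$ if they change between iterations and the rows are majorized jointly.

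Block majorizing functions of type (4) were developed by Sotthivirat and Fessler [18] and by Kim and Fessler [11]. Local rates are related to the curvature of the majorizing function in [9, 10], and [10] allows that function to depend on the iteration. Global rates for EM and recent separable constructions appear in [20, 1]. Fourier preconditioners [6] and designed majorizing matrices [13] accelerate reconstruction by coupling all the pixels. Lower bounds for particular domain decompositions are proved in [5]. We know of no earlier bound for tomography that covers all partitions, and of no earlier rate independent of $N$ for majorizing functions with bounded blocks.

Section 2 constructs the algorithm and Section 3 proves its convergence, with an extension to solutions on the boundary. Section 4 proves the lower bounds and their sharpness. Section 5 discusses the scope of the results.

## 2 The Three-Pairing Algorithm

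The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes two-sided comparison with such constants. We write $|x|$ for the Euclidean norm and $\|x\|_D^2=x^TDx$. Define symmetric matrices $H$ and $K$ by

$$\|x\|_H^2=\|\mathcal Rf_x\|_2^2,\qquad \|u\|_K^2=[u]^2+\frac{|u|^2}N,\qquad [u]^2=\sum_{\{p,q\}\subset V}\frac{(u_p-u_q)^2}{|p-q|^3}.$$

The first lemma is a discrete form of the classical Sobolev estimate for the Radon transform [14]. It shows that $H^{-1}$ is comparable to a sum of terms with at most two pixels each. Lemmas 1, 3 and 4 hold for every power of two $N$.

**Lemma 1.** $cI\preceq H\preceq CNI$, $H_{pp}\le C$, and $H^{-1}\asymp K$.

**Proof.** The Fourier slice theorem gives

$$\|\mathcal Rf\|_2^2=\frac1{2\pi}\int\frac{|\hat f(\xi)|^2}{|\xi|}\,d\xi=\iint\frac{f(y)f(y')}{|y-y'|}\,dy\,dy'. \tag{7}$$

So $H$ has positive entries, a bounded diagonal and row sums at most $CN$.

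Let $\chi$ be the indicator of the unit square. Then $\hat f_x=\hat x\hat\chi$ and $\sum_{j\in\mathbb Z^2}|\hat\chi(\xi+2\pi j)|^2=1$. On $[-\pi,\pi]^2$ we have $|\hat\chi(\xi)|\ge c$ and $|\xi+2\pi j|\ge|\xi|$. Hence $H$ is the restriction to $V$ of a convolution $H_\infty$ on $\mathbb Z^2$ with symbol $\asymp1/|\xi|$. In particular $H\succeq cI$.

Let $[w]_\infty^2$ be the sum defining $[w]^2$, taken over $\mathbb Z^2$. Since $\sum_{j\ne0}(1-\cos\langle j,\xi\rangle)|j|^{-3}\asymp|\xi|$, we have $[w]_\infty^2\asymp\int_{[-\pi,\pi]^2}|\xi||\hat w|^2$.

Given $u$, put $x=H^{-1}u$. The function $H_\infty x$ extends $u$, so

$$[u]^2\le[H_\infty x]_\infty^2\le C\|x\|_H^2=C\|u\|_{H^{-1}}^2.$$

Together with $H\preceq CNI$, this gives $K\preceq CH^{-1}$.

For the converse, reflect $u$ evenly onto the surrounding square of side $3N$. Multiply by a $(C/N)$-Lipschitz cutoff with values in $[0,1]$ that equals one on $V$ and vanishes outside the larger square. Call the result $w$. Folding back onto $V$ is nine-to-one and does not increase distances, so

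$$[w]_\infty^2\le C[u]^2+C|u|^2\sum_{j\ne0}\frac{\min(1,|j|/N)^2}{|j|^3}\le C\|u\|_K^2.$$

Therefore $\langle u,x\rangle\le C[w]_\infty\|x\|_H\le C\|u\|_K\|x\|_H$ for all $x\in\mathbb R^V$. This says $H^{-1}\preceq CK$. ■

Let $\Pi$ denote averaging over the bins, so that $|Ax|=\|\Pi\mathcal Rf_x\|_2$.

**Lemma 2.** If $\eta_0$ is small enough, then for some $M_0=CM$,

$$\tfrac12H\preceq A^TA\preceq H,\qquad\tfrac\mu2H\preceq\nabla^2G\preceq M_0H. \tag{8}$$

If $x$ has at most $b$ nonzero entries and $\eta\le\eta_0/b$, then also

$$\|\mathcal Rf_x\|_1\le2\|\Pi\mathcal Rf_x\|_1. \tag{9}$$

**Proof.** Let $f$ be a mollification of $f_x$ at scale $\eta$. Then $\|\nabla f\|_1\le C\|x\|_1$, $\|\nabla f\|_2\le C|x|/\eta$ and $\|f-f_x\|_1\le C\eta\|x\|_1$. Since $|\hat f-\hat f_x|\le C\min(1,\eta|\xi|)|\hat f_x|$, formula (7) gives $\|\mathcal R(f-f_x)\|_2^2\le C\eta|x|^2$.

We have $\partial_\rho\mathcal Rf=\cos\theta\,\mathcal R\partial_1f+\sin\theta\,\mathcal R\partial_2f$ and $\partial_\theta\mathcal Rf=\mathcal R(\partial_2(y_1f)-\partial_1(y_2f))$. The Poincaré inequality on each bin therefore gives, for $r=1,2$,

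$$\|(I-\Pi)\mathcal Rf\|_r\le C\eta\max_{j,\varphi}\|\mathcal R\partial_j\varphi\|_r,\qquad\varphi\in\{f,\ y_1f/N,\ y_2f/N\}.$$

The operator $\mathcal R$ has norm at most $\pi$ on $L^1$, and (7) gives $\|\mathcal R\partial_j\varphi\|_2^2\le C\|\varphi\|_2\|\nabla\varphi\|_2$. Combining these estimates,

$$\|(I-\Pi)\mathcal Rf_x\|_2^2\le C\eta|x|^2,\qquad\|(I-\Pi)\mathcal Rf_x\|_1\le C\eta\|x\|_1.$$

The first bound, $H\succeq cI$ and (3) imply (8). By the slice theorem, $|\hat f_x(\xi)|\le\|\mathcal Rf_x(\theta,\cdot)\|_1$ when $\pm\xi$ has direction $\theta$. Integrating in polar coordinates,

$$\|x\|_\infty\le C\int_{[-\pi,\pi]^2}|\hat f_x|\le C\|\mathcal Rf_x\|_1.$$

Thus $\|x\|_1\le Cb\|\mathcal Rf_x\|_1$, and (9) follows. ■

We now replace $K$ by a sparse matrix. The letters $r,t,h,s$ will denote powers of two. Tile $V$ by *$t$-squares* of side $t\le N$. Let $u_Q$ be the mean of $u$ on the square $Q$, and let $P_t$ replace $u$ by these means. Put

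$$\Delta_t=P_tu-P_{2t}u\quad(t<N),\qquad e_t=e_t(u)=t\sum_{Q\sim Q'}(u_Q-u_{Q'})^2,$$

where the sum is over adjacent $t$-squares. The definitions give

$$|\Delta_t|^2\le Cte_t,\qquad e_{2t}\le Ce_t,\qquad e_t\le8|u|^2/t,\qquad e_t(P_ru)=e_r(u)\ \ (t\le r). \tag{10}$$

The $\Delta_r$ are orthogonal and $u-P_tu=\sum_{r<t}\Delta_r$, so

$$\sum_tt^{-1}|u-P_tu|^2\le C\sum_re_r. \tag{11}$$

Finally, let $I_t=t^{-3}\sum(u_p-u_q)^2$, summed over the pairs that lie in equal or adjacent $t$-squares. The next lemma is a multilevel norm equivalence of a familiar kind (compare [15]).

**Lemma 3.** $[u]^2\asymp\sum_te_t\asymp\sum_tI_t$.

**Proof.** Convexity gives $e_t\le I_t$. A pair occurs in $I_t$ only if $t\ge|p-q|/3$, so $\sum_tI_t\le C[u]^2$.

A pair with $t/2<\|p-q\|_\infty\le t$ lies in $t$-squares that coincide or touch. Compare each value with the mean on its square, and pass through a common neighbor if the squares share only a corner. These pairs contribute at most $C(t^{-1}|u-P_tu|^2+e_t)$ to $[u]^2$. Now sum over $t$ and use (11). ■

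Define a graph $\Gamma_N$ on $V$ as follows. Join adjacent pixels. For each $h\ge2$ with $h^2<N$, let

$$V_h=\{p\in V:\ p_1\equiv p_2\equiv h/2\pmod h\},$$

and join two points of $V_h$ if they differ by $(h^2,0)$ or $(0,h^2)$. The sets $V_h$ are disjoint, so all degrees are at most eight. Assigning long edges by divisibility is an idea from the hierarchical networks of [4]. Here the length $h^2$ is chosen to match the Radon transform. Let $\mathcal E(u)$ be the sum of $(u_p-u_q)^2$ over the edges.

**Lemma 4.** $\mathcal E(u)\asymp\sum_te_t$.

**Proof.** Let $\mathcal E_h$ be the contribution of the edges in $V_h$, and put $U_h=\sum_{p\in V_h}(u-P_hu)_p^2$. By Cauchy–Schwarz,

$$(u-P_hu)_p^2\le C\sum_{r<h}r^{1/2}(\Delta_r)_p^2.$$

Both coordinates of a point in $\bigcup_{h>r}V_h$ are multiples of $r$, so each $r$-square contains at most one such point. Since $\Delta_r$ is constant on $r$-squares,

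$$\sum_hU_h\le C\sum_rr^{-3/2}|\Delta_r|^2\le C\sum_rr^{-1/2}e_r. \tag{12}$$

Fix $h$ and put $t=h^2$. Each $h$-square contains one point of $V_h$. So each $t$-square $Q$ contains $t$ such points, and the mean of $P_hu$ over them is $u_Q$. Two adjacent $t$-squares are joined by $t$ edges that match these points. Convexity gives $e_t\le\mathcal E_h(P_hu)$, and hence

$$e_t\le C(\mathcal E_h+U_h). \tag{13}$$

Splitting $u=(u-P_hu)+(P_hu-P_tu)+P_tu$ gives

$$\mathcal E_h\le C\big(U_h+t^{-1}|u-P_tu|^2+e_t\big).$$

The short edges contribute $e_1$, so (11) and (12) yield $\mathcal E\le C\sum_te_t$.

In the other direction, every $t<N$ equals $1$, $2$, $h^2$ or $2h^2$ for an admissible $h$. By (10), (12) and (13),

$$\sum_te_t\le C\mathcal E+C\sum_rr^{-1/2}e_r.$$

The terms with $Cr^{-1/2}\le1/2$ can be absorbed on the left. The remaining $r$ are bounded by an absolute constant, and for them (10) gives $e_r\le Ce_1\le C\mathcal E$. ■

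We reduce the degree to three by the usual replacement construction. Order the sixteen pixels of each $4$-square along a path. The odd edges of these paths form the first pairing, and the even edges form the second. Next regard the $4$-squares as the vertices of $\Gamma_{N/4}$. For each edge of this graph, pair a pixel of one endpoint square with a pixel of the other, using no pixel twice. This is possible because the degrees are at most eight, and it gives the third pairing.

Let $u^TL_ju$ be the sum of $(u_p-u_q)^2$ over the pairs of pairing $j$. For a large absolute constant $C_0$, define

$$D_j=C_0M\,(L_j+I/N)^{-1},\qquad j=1,2,3. \tag{14}$$

Explicitly,

$$\frac{\|d\|_{D_j}^2}{C_0M}=\sum_{\text{pairs }\{p,q\}}\Big(\frac N2(d_p+d_q)^2+\frac{(d_p-d_q)^2}{4+2/N}\Big)+N\sum_{p\text{ unpaired}}d_p^2. \tag{15}$$

Changing the total intensity of a pair meets curvature of order $N$. Moving intensity within a pair meets curvature of order one, however far apart its pixels are.

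**Proposition 5.** The matrices (14) satisfy

$$M_0H\preceq D_j\preceq CMNI,\qquad\sum_jD_j^{-1}\succeq\frac cMH^{-1}. \tag{16}$$

**Proof.** The paths give $u^T(L_1+L_2)u\asymp|u-P_4u|^2$. Lemma 4, applied to the means on the $4$-squares, gives $(P_4u)^TL_3P_4u\asymp\sum_{t\ge4}e_t$. Since $L_3\preceq2I$, it follows that

$$u^T(L_1+L_2+L_3)u\asymp|u-P_4u|^2+\sum_{t\ge4}e_t\asymp\sum_te_t,$$

where the last step uses (10). By Lemmas 1 and 3,

$$K_0:=L_1+L_2+L_3+I/N\asymp H^{-1}.$$

Each matrix $L_j+I/N$ lies between $I/N$ and $K_0$, and their sum is at least $K_0$. This proves (16) when $C_0$ is large enough. ■

**The Algorithm:** Given $x^0\ge0$, let $j$ run cyclically through $1,2,3$ and set

$$x^{k+1}=\arg\min_{x\ge0}\ G(x^k)+\langle\nabla G(x^k),x-x^k\rangle+\tfrac12\|x-x^k\|_{D_j}^2. \tag{17}$$

By (8) and (16), this is a block method. An iteration needs one gradient and $O(n)$ further operations, because it splits into quadratic problems in at most two variables. The pairings depend only on $N$.

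## 3 Convergence Results

The next two lemmas use standard arguments. The second follows the analysis of cyclic subspace corrections [19, 3].

**Lemma 6.** Suppose that a block method minimizes $\Phi_k$ exactly, that $\nabla\Phi_k(x^k)=\nabla G(x^k)$, and that $\nabla^2\Phi_k\preceq TMH$ with $T\ge1$. Then $\varepsilon_{k+1}\le(1-1/(8\kappa T))\varepsilon_k$.

**Proof.** Convexity of $G$ gives $\Phi_k(x)\le G(x)+\frac{TM}2\|x-x^k\|_H^2$, and (8) gives $\varepsilon_k\ge\frac\mu4\|x^k-x^*\|_H^2$. Testing $x=x^k+\tau(x^*-x^k)$, we get $\varepsilon_{k+1}\le(1-\tau+2\kappa T\tau^2)\varepsilon_k$. Take $\tau=1/(4\kappa T)$. ■

**Lemma 7.** Suppose that $k_0$ consecutive steps of the form (17) use matrices $D_1,\dots,D_{k_0}$ satisfying (16), and that $x^{k+1},\dots,x^{k+k_0}$ are positive. Then $\varepsilon_{k+k_0}\le(1-c/(k_0^2\kappa))\varepsilon_k$.

**Proof.** Let $d_j$ be the $j$-th step and $\gamma_j$ the gradient before it. Positivity gives $\gamma_j=-D_jd_j$, so this step decreases $G$ by at least $\frac12\|d_j\|_{D_j}^2$.

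We have $\gamma_{i+1}-\gamma_i=Yd_i$, where the averaged Hessian $Y$ satisfies $0\preceq Y\preceq D_j$ for every $j$. Hence $\|\gamma_{i+1}-\gamma_i\|_{D_j^{-1}}\le\|d_i\|_{D_i}$, and so $\|\gamma_1\|_{D_j^{-1}}\le\sum_{i\le j}\|d_i\|_{D_i}$. Squaring and summing over $j$,

$$\frac cM\|\gamma_1\|_{H^{-1}}^2\le2k_0^2(\varepsilon_k-\varepsilon_{k+k_0}).$$

Finally, (8) gives $\varepsilon_k\le\langle\gamma_1,x^k-x^*\rangle-\frac\mu4\|x^k-x^*\|_H^2\le\|\gamma_1\|_{H^{-1}}^2/\mu$. ■

**Theorem 8.** For problem (1)–(3) and every $x^0\ge0$, algorithm (17) converges to $x^*$, with $\varepsilon_{k+1}\le(1-c/(\kappa N))\varepsilon_k$. Whenever $x^{k+1},x^{k+2},x^{k+3}$ are positive,

$$\varepsilon_{k+3}\le(1-c/\kappa)\,\varepsilon_k. \tag{18}$$

If $x^*>0$, then (18) holds for all large $k$, and for all $k$ when $x^0$ is close enough to $x^*$.

**Proof.** By (16) and Lemma 1, Lemma 6 applies with $T=CN$. Lemma 7 gives (18). If $x^*>0$, every sufficiently small level set of $G$ consists of positive vectors. ■

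Near a positive solution, the algorithm therefore halves $\|x^k-x^*\|_H$ in at most $C\kappa\log(2\kappa)$ iterations.

Solutions often vanish on many pixels. A bounded number of pairings still suffices, whatever the shape of the support. We obtain them by spectral sparsification in the sense of [2], using the following theorem of Kyng, Luh and Song [12, Theorem 1.4]. For vectors $u_i$ and independent, finitely supported real random variables $\xi_i$, some outcome satisfies

$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)u_iu_i^T\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(u_iu_i^T)^2\Big\|^{1/2}. \tag{19}$$

**Theorem 9.** There is an absolute constant $k_0$ with the following property. To each $S\subset V$ one can assign $k_0$ matrices, each block diagonal for a pairing and depending only on $N$, $M$ and $S$. Run (17) in cycles of length $k_0$, using the matrices assigned to the support of the iterate at the start of the cycle. Then $x^k\to x^*$ from every $x^0\ge0$. If $\nabla G(x^*)_p>0$ whenever $x_p^*=0$, then eventually each cycle multiplies $\varepsilon_k$ by at most $1-c/\kappa$.

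**Proof.** Let $K_S=((K_0^{-1})_{SS})^{-1}$, so that $K_S\asymp(H_{SS})^{-1}$. This matrix arises from $K_0$ by Gaussian elimination of the variables outside $S$. Elimination keeps off-diagonal entries nonpositive, does not decrease row sums, and does not increase diagonal entries. Hence the diagonal of $K_S$ is at most $4$, and

$$K_S=\sum_{\{p,q\}\subset S}w_{pq}v_{pq}v_{pq}^T+W.$$

Here $w_{pq}\ge0$, $v_{pq}$ is the difference of two coordinate vectors, and $W\succeq I/N$ is diagonal. The vectors $u_{pq}=K_S^{-1/2}v_{pq}$ have bounded length because $H_{pp}\le C$.

Round each $w_{pq}$ randomly to one of the two nearest multiples of $\delta$, preserving its mean. The variance is at most $\delta w_{pq}$, so the right side of (19) is at most $C\sqrt\delta$. For a small absolute $\delta$, some rounded matrix therefore lies between $K_S/2$ and $3K_S/2$.

The graph of its nonzero weights has degree at most $6/\delta$. Greedy coloring splits the edges into $k_0=\lceil12/\delta\rceil$ matchings. Let $E_j$ be $W$ plus the rounded terms of matching $j$. Then

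$$I/N\preceq E_j\preceq C(H_{SS})^{-1},\qquad\sum_jE_j\succeq c(H_{SS})^{-1}.$$

Let $D_j$ equal $C_1ME_j^{-1}$ on $S$ and $C_1MNI$ on $S^c$. Since $H\preceq2\operatorname{diag}(H_{SS},H_{S^cS^c})$, a large absolute $C_1$ gives $M_0H\preceq D_j\preceq CMNI$. Lemma 6 now proves convergence.

It follows that $\nabla\Phi_k(x^{k+1})\to\nabla G(x^*)$. Under the last hypothesis of the theorem, the Kuhn–Tucker conditions for (17) force all late iterates to have the same support $S$ as $x^*$. Apply Lemma 7 to the problem restricted to $S$, with $H_{SS}$ in place of $H$. ■

## 4 Lower Bounds

We say that a class of methods *needs $T$ iterations* if there is a vector $v\ne0$ with the following property. For every problem (1)–(3) with $x^*>0$, every method of the class, and every $x^0=x^*+\tau v\ge0$ with $\tau\ne0$,

$$\|x^k-x^*\|_H\le\tfrac12\|x^0-x^*\|_H\quad\Longrightarrow\quad k\ge T.$$

The same direction thus defeats all methods in the class, arbitrarily close to the solution.

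**Lemma 10.** Let $F\ne0$. Suppose that every step $d=x^{k+1}-x^k$ of every method in a class satisfies

$$\mu\langle F,d\rangle^2\le\Lambda(\varepsilon_k-\varepsilon_{k+1}). \tag{20}$$

Then the class needs $c\|F\|_K^2/(\kappa\Lambda)$ iterations.

**Proof.** Take $v=H^{-1}F$ and $E=\langle F,v\rangle\asymp\|F\|_K^2$. Then $\langle F,x^0-x^*\rangle=\tau E$ and $\varepsilon_0\le M_0\tau^2E/2$. If the error has been halved, then $|\langle F,x^k-x^*\rangle|\le|\tau|E/2$. Cauchy–Schwarz and (20) give

$$\tau^2E^2/4\le\langle F,x^k-x^0\rangle^2\le k\Lambda\varepsilon_0/\mu\le Ck\Lambda\kappa\tau^2E.\qquad■$$

To verify (20), we start from (6) and Taylor's formula:

$$\varepsilon_k-\varepsilon_{k+1}\ge\Phi_k(x^k)-\Phi_k(x^{k+1})\ge\int_0^1\tau\,d^T\nabla^2\Phi_k(x^k+\tau d)\,d\;d\tau. \tag{21}$$

A block diagonal quadratic form does not change when the signs of some blocks $d_B$ are reversed. Lemma 1 gives $\|y\|_H^2\ge c|y|^2$. It also gives $\|y\|_H^2\ge c\langle\mathbf1,y\rangle^2/N$, because $\|\mathbf1\|_K^2=N$. Choosing the signs suitably and using (5) and (8), we find that every block method satisfies

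$$\varepsilon_k-\varepsilon_{k+1}\ge c\mu\Big(|d|^2+\frac1N\Big(\sum_B|\langle\mathbf1,d_B\rangle|\Big)^2\Big). \tag{22}$$

**Lemma 11.** If $B\subset V$ has $\beta$ elements, $1\le\beta\le n/2$, then $[\mathbf1_B]^2\ge c\sqrt\beta\log(2\beta)$.

**Proof.** Let $u=\mathbf1_B$. The variance formula on each square gives $|u-P_tu|^2\le tI_t$. By the Sobolev–Poincaré inequality, the $L^2$ distance of a function on a square from its mean is at most $C$ times its total variation. Since $|u_p-u_q|=(u_p-u_q)^2$, this gives

$$|P_tu-P_Nu|\le Ct\sum_{Q\sim Q'}|u_Q-u_{Q'}|\le CI_t.$$

Hence $\beta/2\le|u-P_Nu|^2\le tI_t+CI_t^2$. So $I_t\ge c\sqrt\beta$ for every $t\le\sqrt\beta$. Sum over these $t$ and apply Lemma 3. ■

**Theorem 12.**

(i) The block methods that use one given partition, with blocks of size at most $b\le n/2$, need $cN\log(2b)/(\kappa\sqrt b)$ iterations.

(ii) The block methods that use two given pairings, in any order, need $cN^{3/4}/\kappa$ iterations.

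**Proof.** (i) Let $F=\sum_B\sigma_B\mathbf1_B$ with independent random signs $\sigma_B$. By (22), condition (20) holds with $\Lambda=CN$. By Lemma 11,

$$\mathbb E[F]^2=\sum_B[\mathbf1_B]^2\ge c\sum_B|B|\frac{\log(2|B|)}{\sqrt{|B|}}\ge cn\frac{\log(2b)}{\sqrt b}.$$

Fix signs that attain at least this value and apply Lemma 10.

(ii) The union of the two pairings is a graph of degree at most two. Let $\operatorname{dist}$ be its path distance and put $\beta=\sqrt N$. Choose a maximal set $Y$ of pixels with mutual distances at least $\beta$. With independent random signs, define

$$F_p=\sum_{y\in Y}\sigma_y\Big(1-\frac{\operatorname{dist}(p,y)}{2\beta}\Big)_+.$$

At each pixel only a bounded number of terms are nonzero. So $|F_p|\le C$, and $F$ changes by at most $C/\beta$ along an edge. For either pairing, $F$ is therefore a vector with bounded entries that is constant on the blocks, plus a remainder of norm at most $CN/\beta=C\sqrt N$. By (22), we can again take $\Lambda=CN$.

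Maximality of $Y$ gives $\mathbb EF_p^2\ge1/4$. Also, $F_p$ is independent of $F_q$ for all but at most $8\beta+1$ pixels $q$. Hence at least $\beta$ pixels $q$ within Euclidean distance $C\sqrt\beta$ of $p$ satisfy $\mathbb E(F_p-F_q)^2\ge1/4$. Thus $\mathbb E[F]^2\ge cn/\sqrt\beta=cN^{7/4}$, and Lemma 10 applies. ■

When the partitions can change freely, one vector $F$ must work against all possible blocks at once. The next lemma provides it. The proof combines the planar bilinear Kakeya estimate (25) with Maurey's sampling method and chaining, which are used together in [16].

**Lemma 13.** Let $1\le b\le n$ and $\omega=\min\{b^{1/2},\,b^{1/4}\log^2N\}$. There is $F\in\mathbb R^V$ with $[F]^2\ge cn$ such that every $d$ with at most $b$ nonzero entries satisfies

$$|\langle F,d\rangle|\le C\omega\|\mathcal Rf_d\|_1. \tag{23}$$

**Proof.** Define $z=Zd$ on the pixel corners $V'=\{0,\dots,N\}^2$ by the distributional identity $\partial_1\partial_2f_d=\sum_vz_v\delta_v$. Each pixel contributes $\pm d_p$ at its four corners. Let $\mathcal Z$ be the set of all $Zd$ such that $d$ has at most $b$ nonzero entries and $\|\mathcal Rf_d\|_1=1$. Its elements have at most $4b$ nonzero entries.

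*Step 1: two inversion formulas.* Take a real Schwartz function $\varphi_0$ with compactly supported Fourier transform that equals one at the origin and vanishes on the rest of $\mathbb Z^2$. One such function is $\prod_j\sin(\pi y_j)/(\pi y_j)$ times a band-limited Schwartz function equal to one at the origin.

Let $\Theta_1=[\pi/8,3\pi/8]$ and $\Theta_2=\Theta_1+\pi/2$. For $a=1,2$, put $\varphi_a(y)=\varphi_0(y)\cos\langle\zeta_a,y\rangle$, where $\zeta_a$ is a fixed long vector in the middle direction of $\Theta_a$. Then $\hat\varphi_a$ is supported away from the origin, in the double cone with directions $\Theta_a$. Also

$$z_v=\int f_d(y)\,(\partial_1\partial_2\varphi_a)(y-v)\,dy.$$

Fourier inversion in polar coordinates writes $\partial_1\partial_2\varphi_a(y)$ as $\int_{\Theta_a}k^a_\theta(y_1\cos\theta+y_2\sin\theta)\,d\theta$. The functions $k^a_\theta$ are real, uniformly Schwartz and smooth in $\theta$. Writing $\ell=(\theta,\rho)$, we obtain for both values of $a$

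$$z_v=\int\mathcal Rf_d(\ell)\,\psi^a_\ell(v)\,d\ell,\qquad\psi^a_\ell(v)=\mathbf1_{\Theta_a}(\theta)\,k^a_\theta(\rho-v_1\cos\theta-v_2\sin\theta). \tag{24}$$

Put $w^a_\ell(v)=\mathbf1_{\Theta_a}(\theta)(1+\operatorname{dist}(v,\ell))^{-2}$, with Euclidean distance, so that $|\psi^a_\ell|\le Cw^a_\ell$. Lines from the two families meet at an angle of at least $\pi/4$. Comparison with an integral gives, for all $\ell,\ell'$,

$$\sum_vw^1_\ell(v)\,w^2_{\ell'}(v)\le C. \tag{25}$$

For $z\in\mathcal Z$, regard $|\mathcal Rf_d|$ as a probability density on lines and set $m^a_v=\mathbb Ew^a_\ell(v)$. Then (24) and (25) give

$$|z|^2\le C\sum_vm^1_vm^2_v\le C. \tag{26}$$

*Step 2: covering $\mathcal Z$.* Draw $\nu\le N^4$ independent lines from this density and record the sign of $\mathcal Rf_d$ on each. Let $\tilde z^a_v$ be the sample mean of $\operatorname{sign}(\mathcal Rf_d(\ell))\psi^a_\ell(v)$, and let $\tilde m^a_v$ be the sample mean of $w^a_\ell(v)$. Both summands are bounded by $C$ and have second moment at most $Cm^a_v$.

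Put $\delta=(\log N)/\nu$. By Bernstein's inequality and a union bound, some sample satisfies

$$|\tilde z^a_v-z_v|+|\tilde m^a_v-m^a_v|\le C\big(\sqrt{\delta m^a_v}+\delta\big)$$

for all $v\in V'$ and $a=1,2$. It follows that $m^a_v\le2\tilde m^a_v+C\delta$, and therefore

$$|\tilde z^a_v-z_v|^2\le C\delta(\tilde m^a_v+\delta). \tag{27}$$

The sampled lines have $|\rho|\le2N$. Move them to a grid of mesh $N^{-5}$, preserving membership in $\Theta_1$, in $\Theta_2$, or in neither. The sample means change by at most $CN^{-4}\le C\delta$, so (27) still holds. There are at most $N^{C\nu}$ signed samples on the grid.

Suppose that $z$ and $z'$ receive the same signed sample. At each $v$, apply (27) to both vectors, with the index $a$ for which $\tilde m^a_v$ is smaller. By (25), $\sum_v(\min_a\tilde m^a_v)^2\le C$. The difference $z-z'$ has at most $8b$ nonzero entries, so Cauchy–Schwarz gives

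$$|z-z'|^2\le C(\delta\sqrt b+\delta^2b).$$

For $1/N\le\alpha\le1$, take $\nu=\lceil\alpha^{-2}\sqrt b\log N\rceil\le N^4$. This splits $\mathcal Z$ into at most $\exp(C\alpha^{-2}\sqrt b\log^2N)$ sets of diameter at most $C\alpha$.

*Step 3: chaining.* For $\alpha=2^{-j}$, $0\le j\le J=\log_2N$, choose a representative in each set. Let $z^{(j)}$ be the representative of $z$, and put $z^{(-1)}=0$. The increment $z^{(j)}-z^{(j-1)}$ has norm at most $C2^{-j}$ and takes at most $\exp(C4^j\sqrt b\log^2N)$ values.

Let $\sigma$ be a vector of independent random signs on $V'$. By the sub-Gaussian maximal inequality, the expected maximum of $|\langle\sigma,z^{(j)}-z^{(j-1)}\rangle|$ is at most $Cb^{1/4}\log N$. The remainder satisfies $|\langle\sigma,z-z^{(J)}\rangle|\le C$. Independently of this, (26) gives $|\langle\sigma,z\rangle|\le C\sqrt b$. Hence

$$\mathbb E\sup_{z\in\mathcal Z}|\langle\sigma,z\rangle|\le C\omega.$$

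Let $F=Z^T\sigma$. Since $|F_p|\le4$, we always have $[F]^2\le Cn$. Adjacent pixels have corners that they do not share, so $\mathbb E[F]^2\ge cn$. After decreasing $c$, the event $[F]^2\ge cn$ therefore has probability bounded below by an absolute constant. By Markov's inequality, some outcome in this event also satisfies (23). ■

**Theorem 14.** Let $1\le b\le n$ and $\eta\le\eta_0/b$. The row-wise methods with blocks of size at most $b$, with partitions and majorizing functions chosen freely at every iteration, need

$$\frac{cN}{\kappa\min\{b,\ \sqrt b\,\log^4N\}}$$

iterations.

**Proof.** In (21) we may now choose the block signs separately for each row. This gives

$$\varepsilon_k-\varepsilon_{k+1}\ge\frac\mu2\sum_i\Big(\sum_B|\langle a_i,d_B\rangle|\Big)^2=\frac\mu2\Big\|\sum_B|\Pi\mathcal Rf_{d_B}|\Big\|_2^2.$$

The function in the last norm is supported on a set of measure at most $CN$. By Cauchy–Schwarz, (9) and (23),

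$$\varepsilon_k-\varepsilon_{k+1}\ge\frac{c\mu}N\Big(\sum_B\|\mathcal Rf_{d_B}\|_1\Big)^2\ge\frac{c\mu}{N\omega^2}\langle F,d\rangle^2.$$

Apply Lemma 10 with $\Lambda=CN\omega^2$. ■

Square blocks show that these bounds are nearly attained. The logarithmic loss of the Haar decomposition used below is a known phenomenon [15].

**Proposition 15.** Use the fixed partition into $s$-squares, where $s<N$ and $b=s^2$, and put $l=\log(2s)$. The estimate $\varepsilon_{k+1}\le(1-c/(\kappa T))\varepsilon_k$ holds from every $x^0\ge0$:

(i) with $T=Nl/s+l^2$, for a block method with a quadratic majorizing function;

(ii) with $T=Nl^2/s$, for the row-wise method (4) with equal weights.

**Proof.** For $t\ge s$ we have $e_t\le8|u|^2/t$. For $t<s$, write $P_tu=P_su+\sum_{t\le r<s}\Delta_r$. Since $\sqrt{e_t}$ is a seminorm, (10) gives

$$e_t\le C|u|^2/s+Cl\sum_{r<s}|\Delta_r|^2/r.$$

Define block diagonal matrices $J_\alpha$ by $\|u\|_{J_\alpha}^2=\sum_{r<s}|\Delta_r|^2/r+|u|^2/\alpha$. Summing over $t$ and using Lemma 3 and (10), we get

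$$cJ_N\preceq K\preceq C(Nl/s+l^2)J_N,\qquad K\preceq Cl^2J_s. \tag{28}$$

For (i), use (17) with the single matrix $CMJ_N^{-1}$. By (28) and Lemma 1, it lies between $M_0H$ and $CTMH$ for suitable constants. Apply Lemma 6.

For (ii), each row meets at most $CN/s$ squares, so its weights are at least $cs/N$. Split each regularization term in the same way, with weights $1/2$ on its two pixels. The Hessian of the majorizing function is then at most $CM(N/s)\operatorname{diag}(H_{BB})$.

Each $H_{BB}$ is the matrix $H$ of an $s\times s$ image. Lemmas 1 and 3 for that image, together with (10), give $\operatorname{diag}(H_{BB})\preceq CJ_s^{-1}$. By (28), this is at most $Cl^2H$. Lemma 6 completes the proof. ■

For fixed $\kappa$, Theorem 12(i) is therefore sharp up to a constant when $b\le n/\log^2N$. Theorem 14 is sharp up to logarithms, and up to a constant when $b$ is bounded.

## 5 Concluding Remarks

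In the model (1)–(3), with sufficiently fine bins, using convexity to separate blocks of $b$ pixels gains a factor of about $\sqrt b$. Adapting the blocks or the weights improves this by at most logarithmic factors. Block separability itself allows much more, since three pairings give a local rate independent of the resolution. Two pairings do not.

Theorems 8 and 9 use the upper curvature bound only on the orthant, and the lower bound only on the initial level set. They therefore also apply to Poisson likelihoods with positive counts and positive background, with $\kappa$ computed on those sets. The lower bounds are proved under (3), (5) and (6). They do not cover extrapolation, over-relaxation or ordered subsets. The constants have not been optimized, and the pairings of Theorem 9 come from an existence theorem.

Two questions remain open. The first is whether blocks of bounded size can give a rate independent of $N$ while the set of zero pixels is still changing. The second is whether the condition $\eta\le\eta_0/b$ in Theorem 14 can be relaxed to $\eta\le\eta_0$.
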